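\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,tcolorbox}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title[The symmetric $k$-armed Bernoulli bandit]{Exact Regret and Sharp PDE Asymptotics for the Symmetric $k$-Armed Bernoulli Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a bandit with $k$ arms and rewards $\pm1$, in which $m$ arms have mean $\eps$ and the others have mean $-\eps$. For two arms, Kobzar and Kohn approximated the minimax regret and pseudoregret over $T$ rounds using a heat equation, with error $O(1)$. They left open the cases of a fixed gap and of more arms. We determine both quantities exactly for all $k$, $m$, $T$ and $\eps$. For $\eps\le 1/2$ we show that explicit solutions of linear heat equations approximate them with error $O(k(\eps+T^{-1/2}))$, and that neither term of this error can be removed. The relative error for the pseudoregret is $O(\eps)$ uniformly in $k$, $m$ and $T$. For a fixed gap we find the limit of the pseudoregret, which is $(k-1)/\eps$ when $m=1$, and the exact exponential rate of convergence.
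\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a \emph{multi-armed bandit}, a \emph{player} repeatedly chooses one of several reward distributions (\emph{arms}) and sees only the reward of her choice. The order of magnitude of the optimal regret is known in many versions of this problem, but its value is known in few. Kobzar and Kohn \cite{KK} found it, up to a bounded error, for two Bernoulli arms whose means are symmetric about the midpoint of the reward range. We treat any number of arms. Fix $k\ge2$, $1\le m\le k-1$, $T\ge1$ and $0<\eps<1$.

\begin{tcolorbox}
\emph{The symmetric $k$-armed bandit.} A hidden set $A\subset[k]$ of $m$ arms is \emph{safe}, and the other arms are \emph{risky}. In each round $t=1,\dots,T$:
\begin{enumerate}
\item The player chooses an arm $I_t$, using her past observations and private randomness.
\item Independent rewards $g_{i,t}\in\{-1,1\}$ are drawn, with mean $\eps$ for $i\in A$ and mean $-\eps$ for $i\notin A$.
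\item The player receives and observes $g_{I_t,t}$.
\end{enumerate}
\end{tcolorbox}

The \emph{regret} and the \emph{pseudoregret} of a strategy $p$ are
\[
R_T(p,A)=\E\max_{i\in[k]}\sum_{t=1}^T(g_{i,t}-g_{I_t,t}),\qquad
\bar R_T(p,A)=2\eps\sum_{t=1}^T\PP(I_t\notin A).
\]
Their minimax values are $R_T^*=\min_p\max_AR_T(p,A)$ and $\bar R_T^*=\min_p\max_A\bar R_T(p,A)$. For rewards in $\{0,1\}$, all regrets below should be halved.

The main estimates of \cite{KK} concern $k=2$. They state that, as $\eps\to0$, $R_T^*$ and $\bar R_T^*$ lie within $O(1)$ of explicit functions built from the heat kernel. This identifies the leading order terms when $\eps\sqrt T$ tends to zero (\emph{small gap}), to a positive constant (\emph{medium gap}) or to infinity (\emph{large gap}). The concluding section of \cite{KK} proposes the fixed gap and the $k$-armed problem with one safe arm for further study.

With two arms, a sample from either arm carries the same information, so the posterior is driven by one random walk that the player cannot influence. With three or more arms, the posterior has $k-1$ degrees of freedom and its evolution depends on her choices. We deal with this by running the optimal player in a reference environment where \emph{every} arm is risky. There the total revealed reward is again a random walk, and the part of the likelihood ratio that matters is a function of its running extremum. This leads to the following results.
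\begin{enumerate}
\item We give exact formulas for $R_T^*$ and $\bar R_T^*$ for all values of the parameters (Theorem~\ref{thm:exact}). They settle the fixed gap regime (Corollary~\ref{cor:fixed}).
\item We approximate both quantities by explicit PDE solutions with error $O(k(\eps+T^{-1/2}))$ (Theorem~\ref{thm:pde}). Already for $k=2$, this replaces the $O(1)$ of \cite{KK} by an error that tends to zero in all three regimes.
\item The number of arms may grow. As $\eps\to0$, the PDE gives the leading order pseudoregret with no condition on $k$, $m$ or $T$, and the leading order regret whenever $\log k=o(T)$.
\item After a change of parameters, the PDE solution bounds $\bar R_T^*$ from below with no error term. This yields explicit finite-horizon lower bounds for general bandits (Corollary~\ref{cor:worst}).
\end{enumerate}

The optimal player is myopic, and such players have a long history. Their Bayes optimality was shown for two symmetric arms in \cite{BJK}, for two arms with two known distributions in \cite{Feldman}, and for $k$ arms with one distinguished arm in \cite{Rodman} (see \cite{KK} for related work of Zaborskis). Sampling the currently most likely candidate is also the rule studied in the search for a drifting Wiener process \cite{PR,Zig} and for a biased coin \cite{CK}. Our contribution is the evaluation of the regret. The idea of comparing it with a heat equation across gap regimes comes from \cite{KK}. In place of the Taylor expansions used there, we use the classical Skorokhod embedding of a walk in Brownian motion.

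Section~\ref{sec:main} states the results, Section~\ref{sec:existing} compares them with the literature, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Notation}

We write $[k]=\{1,\dots,k\}$, $x\wedge y=\min(x,y)$, $x_+=\max(x,0)$, and
\begin{gather*}
\theta=\frac mk,\qquad \alpha=1-2\theta,\qquad \gamma=\eps\sqrt T,\qquad \delta=\eps+T^{-1/2},\\
\kappa=1-\eps^2,\qquad \lambda=\operatorname{artanh}\eps,\qquad \rho=e^{-2\lambda}=\frac{1-\eps}{1+\eps}.
\end{gather*}
The standard normal density and distribution function are $\phi$ and $\Phi$. The expected maximum of $n$ independent standard normal variables is $z_n$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

Throughout, $S_t$ is a random walk started at $0$ whose steps are $\pm1$ with mean $\eps$. Its running maximum is $M_t=\max_{0\le s\le t}S_s$, and $\tau_n$ is the first time it reaches $n$. For a Brownian motion started at $0$ with unit variance and drift $\mu$, the corresponding objects are $M^\mu_s$ and $\tau^\mu_x$.

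\section{Main results}\label{sec:main}

\subsection{Optimality of the myopic player}

Let $G_i$ be the sum of the rewards revealed so far from arm $i$. An arm with the largest $G_i$ is a \emph{leader}. The following player always pulls a leader, and breaks ties in a way that suits our calculation.

\begin{tcolorbox}
\emph{Myopic player $p^{\rm my}$.} Put the arms in a uniformly random order and visit them cyclically in that order. During a visit, keep pulling the same arm until the rewards collected in that visit sum to $-1$.
\end{tcolorbox}

\begin{lemma}\label{lem:opt}
The player $p^{\rm my}$ attains $R_T^*$ and $\bar R_T^*$. Its regret and pseudoregret do not depend on $A$.
\end{lemma}

This player needs no knowledge of $m$, $T$ or $\eps$. For $m=1$ the lemma follows from \cite{Rodman} and symmetry, and for $k=2$ it is proved in \cite{KK}. Appendix~\ref{app:opt} covers every $m$ by a standard interchange argument.

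\subsection{Exact regret and pseudoregret}

Write an integer $n\ge0$ as $n=ak+b$ with integers $a\ge0$ and $0\le b\le k-1$, and define
\begin{equation}\label{eq:w}
w(n)=\binom km^{-1}\sum_{h=0}^m\binom bh\binom{k-1-b}{m-h}\rho^{ma+h}.
\end{equation}
For one safe arm, $w(n)=\rho^a(k-1-b+b\rho)/k$. Let $X_i=\sum_{t\le T}g_{i,t}$, and let $P_\pm$ be the binomial distribution functions with $T$ trials and success probabilities $(1\pm\eps)/2$.

\begin{theorem}\label{thm:exact}
For all $k\ge2$, $1\le m<k$, $T\ge1$ and $0<\eps<1$,
\begin{equation}\label{eq:exact}
\bar R_T^*=2\eps\sum_{t=0}^{T-1}\E\,w(M_t),\qquad R_T^*=\bar R_T^*+D_T.
\end{equation}
Here $\PP(M_t\ge n)=\PP(S_t\ge n)+\rho^{-n}\PP(S_t<-n)$ for integers $n\ge0$, and
\[
D_T=\E\max_iX_i-\eps T=(1-\eps)T-2\sum_{j=0}^{T-1}P_+(j)^mP_-(j)^{k-m}.
\]
\end{theorem}

Both values are therefore finite expressions in binomial probabilities. The theorem and the next corollary are proved in Appendix~\ref{app:exact}.

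\begin{corollary}\label{cor:fixed}
Fix $k$, $m$ and $\eps$, and let $T\to\infty$. Then $\bar R_T^*$ increases to
\begin{equation}\label{eq:limit}
\bar R_\infty^*=\frac{k-m}{m+1}\Big(\frac1\eps+\coth(m\lambda)\Big),
\end{equation}
and
\begin{equation}\label{eq:rate}
\big(\bar R_\infty^*-\bar R_T^*\big)^{1/T}\longrightarrow\frac{\cosh(\alpha_+\lambda)}{\cosh\lambda}.
\end{equation}
If $m=1$, both $R_T^*$ and $\bar R_T^*$ tend to $(k-1)/\eps$. If $m\ge2$, then $R_T^*\sim z_m\sqrt{\kappa T}$.
\end{corollary}

The rate \eqref{eq:rate} improves with the fraction of safe arms until that fraction reaches $1/2$. From there on it equals $\sqrt\kappa$.

\subsection{Approximation by PDE solutions}

The weight $w(n)$ is close to $(1-\theta)e^{-2\eps\theta n}$. The process $M_t-S_t$ is a walk with drift $-\eps$ reflected at $0$, and $M_t$ counts its reflections. So \eqref{eq:exact} suggests a heat equation on the half-line with a Robin boundary condition, in which $s$ is the time remaining:
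\begin{equation}\label{eq:pde}
u_s=\tfrac12u_{yy}-\eps u_y+2\eps(1-\theta)\quad(y>0),\qquad
u_y(0,s)=2\eps\theta\,u(0,s),\qquad u(y,0)=0.
\end{equation}
This problem has one space variable for every $k$, and the arms enter only through $\theta$. Its Feynman--Kac solution is
\[
u(y,s)=2\eps(1-\theta)\int_0^s\E\, e^{-2\eps\theta(M^\eps_r-y)_+}\,dr.
\]
We take this formula as the definition of $u$ and set $\bar U=u(0,T)$. Brownian scaling gives
\begin{equation}\label{eq:F}
\bar U=\frac{F(\eps^2T)}\eps=\sqrt T\,\bar c_\theta(\gamma),\qquad
F(s):=2(1-\theta)\int_0^s\E\, e^{-2\theta M^1_r}\,dr,\qquad
\bar c_\theta(\gamma):=\frac{F(\gamma^2)}\gamma.
\end{equation}
The following lemma is proved in Appendix~\ref{app:F}.

\begin{lemma}\label{lem:F}
For $0<\theta<1$ and $\gamma>0$,
\begin{equation}\label{eq:cbar}
\begin{split}
\bar c_\theta(\gamma)={}&2\gamma\Phi(-\gamma)-2\phi(\gamma)+\frac{2\Phi(\gamma)-1}\gamma\\
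&+\frac{\alpha}{\theta(1-\theta)\gamma}\Big(\theta+\alpha\Phi(\gamma)-e^{-2\theta(1-\theta)\gamma^2}\Phi(\alpha\gamma)\Big).
\end{split}
\end{equation}
The function $F$ is increasing and concave, with $F'(0)=2(1-\theta)$ and $F(\infty)=(1-\theta)/\theta$. Moreover,
\begin{equation}\label{eq:sandwich}
e^{-\theta}\,\frac{1-\theta}\theta\big(1-e^{-2\theta s}\big)\le F(s)\le\frac{1-\theta}\theta\big(1-e^{-2\theta s}\big).
\end{equation}
\end{lemma}

For the regret, let $Y_1,\dots,Y_k$ be independent normal variables with variance $\kappa T$, with mean $\eps T$ for safe arms and $-\eps T$ for risky arms. Set
\[
\tilde D_T=\E\max_iY_i-\eps T=\sqrt{\kappa T}\,\Gamma(\gamma/\sqrt\kappa),\qquad U=\bar U+\tilde D_T,
\]
where
\[
\Gamma(\gamma)=\int_{\mathbb R}x\,d\big[\Phi(x)^m\Phi(x+2\gamma)^{k-m}\big].
\]
The term $\E\max_iY_i$ is the value, at time $T$ and at the vector of means, of the solution of $v_s=\frac\kappa2\Delta v$ on $\mathbb R^k$ with initial data $\max_ix_i$. Our main estimate is proved in Appendix~\ref{app:pde}.

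\begin{theorem}\label{thm:pde}
There is a universal constant $C$ such that the following hold for all $k\ge2$, $1\le m<k$ and $T\ge1$.
\begin{enumerate}
\item[(a)] For $0<\eps<1$, we have $\bar R_T^*\ge F(\lambda\eps T)/\lambda$.
\item[(b)] For $0<\eps\le1/2$, we have $|\bar R_T^*/\bar U-1|\le C\eps\min\{1,\,m(\eps+T^{-1/2})\}$.
\item[(c)] For $0<\eps\le1/2$,
\[
|R_T^*-U|+|\bar R_T^*-\bar U|\le Ck\,(\eps+T^{-1/2}).
\]
\item[(d)] Along any sequence of parameters with $\eps\to0$ and $(\log k)/T\to0$, we have $R_T^*/U\to1$.
\end{enumerate}
\end{theorem}

Both terms in (c) are needed. For $m=2$ we have $\coth2\lambda=(1+\eps^2)/(2\eps)$, so \eqref{eq:limit} gives
\[
\lim_{T\to\infty}(\bar R_T^*-\bar U)=(k-2)\eps/6.
\]
For $k=2$ and fixed $T$,
\[
\lim_{\eps\to0}(R_T^*-U)=T\binom{2T}T4^{-T}-\sqrt{T/\pi},
\]
which is asymptotic to $-1/(8\sqrt{\pi T})$. We do not claim that the factor $k$ in front of $T^{-1/2}$ is optimal.

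\subsection{Gap regimes and the worst gap}

Table~\ref{tab} lists the leading order terms for fixed $k$ and $m$. Its first three columns follow from Theorem~\ref{thm:pde}, Lemma~\ref{lem:F} and the tail bound \eqref{eq:delete} below. The last column is Corollary~\ref{cor:fixed}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
&\emph{Small gap}&\emph{Medium gap}&\emph{Large gap}&\emph{Fixed gap}\\
&$\gamma\to0$&$\gamma$ fixed&$\gamma\to\infty$, $\eps\to0$&$\eps$ fixed\\ \hline
$\bar R_T^*$&$2(1-\theta)\eps T$&$\bar c_\theta(\gamma)\sqrt T$&$(k-m)/(m\eps)$&\eqref{eq:limit}\\
$R_T^*$, $m=1$&$z_k\sqrt T$&$(\bar c_\theta+\Gamma)(\gamma)\sqrt T$&$(k-1)/\eps$&$(k-1)/\eps$\\
$R_T^*$, $m\ge2$&$z_k\sqrt T$&$(\bar c_\theta+\Gamma)(\gamma)\sqrt T$&$z_m\sqrt T$&$z_m\sqrt{\kappa T}$\\ \hline
\end{tabular}
\medskip
\caption{Leading order terms as $T\to\infty$.}\label{tab}
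\end{table}

When safe arms are rare, a single expression covers all vanishing gaps. By Theorem~\ref{thm:pde}(b) and \eqref{eq:sandwich}, uniformly in $T$ and for $\eps\le1/2$,
\[
\bar R_T^*=\big(1+O(\eps+m/k)\big)\,\frac{k-m}{m\eps}\,\big(1-e^{-2m\eps^2T/k}\big).
\]
Finally, the adversary may be allowed to choose the gap. The next result is proved in Appendix~\ref{app:worst}.

\begin{corollary}\label{cor:worst}
For all $k$, $m$, $T$ and every $x>0$,
\begin{equation}\label{eq:lb}
\sup_{0<\eps<1}\bar R_T^*\ge\bar c_\theta(x)\sqrt{(T-x^2/3)_+}.
\end{equation}
Moreover, $\big|\sup_\eps\bar R_T^*-\sqrt T\sup_x\bar c_\theta(x)\big|\le C(k-m)/m$.
\end{corollary}

\section{Relationship to existing results}\label{sec:existing}

When $\theta=1/2$, the second line of \eqref{eq:cbar} vanishes. What remains is the function $\bar c$ of \cite{KK}, whose maximum, about $0.530$, goes back to Bather \cite{Bather}. The two-armed profile therefore governs every symmetric bandit in which half of the arms are safe.

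For $k=2$, the function $\bar c_{1/2}+\Gamma$ is the regret prefactor $c$ of \cite{KK}. In that case $\tilde D_T=\E(\sqrt{2\kappa T}Z-2\eps T)_+$ with $Z$ standard normal, and replacing $\kappa$ by $1$ changes it by at most $\eps\gamma e^{-\gamma^2}$. Hence Theorem~\ref{thm:pde} gives
\[
R_T^*=c(\gamma)\sqrt T+O(\eps+T^{-1/2}),\qquad
\bar R_T^*=\bar c(\gamma)\sqrt T+O\big(\eps\wedge\eps^2\sqrt T\big).
\]
The errors in \cite{KK} are $O(1)$, with the refinement $O(\eps\log T+\eps^2T)$ for the pseudoregret at small gaps. We note that for two arms an exact formula is elementary, since the myopic player errs in round $t+1$ with probability $\PP(S_t<0)+\frac12\PP(S_t=0)$. The substance of Theorem~\ref{thm:exact} is the case $k\ge3$, for which we know of no earlier formula.

Bubeck, Perchet and Rigollet \cite{BPR} showed that the pseudoregret can be kept bounded when the best mean and a lower bound on the gap are known. Corollary~\ref{cor:fixed} gives the optimal bound in the symmetric problem.

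Every lower bound for the symmetric problem applies to general stochastic and adversarial bandits. In our scaling, the classical bound is $0.1\sqrt{kT}$ for $T\ge k$ \cite{ACFS,BC}. For $k=3,5,10$ its coefficients of $\sqrt T$ are about $0.17$, $0.22$ and $0.32$. Taking $m=1$ and $x=1.5,\,2,\,2.5$ in \eqref{eq:lb} gives instead
\[
0.90\sqrt{T-1},\qquad1.47\sqrt{T-2},\qquad2.44\sqrt{T-3}.
\]

For sub-Gaussian bandits with $m$ optimal arms and $T\ge k$, Ji et al.\ recently showed that the minimax pseudoregret has order $(k-m)\sqrt{T/(km)}$. They did so first up to logarithmic factors \cite{Ji1} and then up to constant factors \cite{Ji2}. By \eqref{eq:sandwich} and Corollary~\ref{cor:worst}, the symmetric Bernoulli instances already have this order. The corollary gives their exact leading constant whenever $mT/k\to\infty$. It does not give the constant for the larger class: even for two Bernoulli arms, nonsymmetric instances raise the minimax value \cite{Bather}.

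\section{Conclusion}\label{sec:conclusion}

The minimax pseudoregret of the symmetric $k$-armed Bernoulli bandit is a functional of the running maximum of one random walk. This gives exact formulas at every gap and horizon, and a heat equation in one space variable whose relative error is controlled uniformly in the number of arms. We used the symmetry of the means through the fact that each observation moves a log-likelihood by one lattice step. For other pairs of means a visit may overshoot its exit level, and it would be interesting to compute the resulting correction.

\appendix

\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

The player's expected total reward is $\eps T-\bar R_T(p,A)$. Therefore
\begin{equation}\label{eq:split}
R_T(p,A)=\bar R_T(p,A)+D_T,
\end{equation}
where $D_T=\E\max_iX_i-\eps T$ depends on neither $p$ nor $A$. It suffices to treat the pseudoregret.

Let $\PP_A$ be the law of the observed history when $A$ is the safe set, and let $\PP_\emptyset$ be its law when all arms are risky. For any strategy and any finite number of rounds,
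\begin{equation}\label{eq:LR}
\frac{d\PP_A}{d\PP_\emptyset}=\prod_{i\in A}\rho^{-G_i}.
\end{equation}
Give $A$ the uniform prior. The posterior is proportional to \eqref{eq:LR}, so it depends only on $G=(G_1,\dots,G_k)\in\mathbb Z^k$, and it is equivariant under permutations of the arms. Suppose $G_i\ge G_j$. Pair each set that contains $i$ but not $j$ with the set obtained by exchanging these two arms. This shows that $i$ is at least as likely to be safe as $j$.

Let $Q_n(G,i)$ be the largest expected reward over $n$ further rounds from state $G$, given that the first pull is $i$. We show by induction on $n$ that every leader maximizes $Q_n(G,\cdot)$. The case $n=1$ was just proved. Let $n\ge2$, let $i$ be a leader, and let $j\ne i$. If $G_j=G_i$, then $Q_n(G,j)=Q_n(G,i)$ by symmetry.

Otherwise $G_j\le G_i-1$, so $i$ is still a leader after one pull of $j$, whatever the outcome. By the induction hypothesis, $Q_n(G,j)$ is attained by pulling $j$, then $i$, and then continuing optimally. Pulling $i$ and then $j$ produces the same joint law of the two rewards and of the resulting state. Hence $Q_n(G,j)\le Q_n(G,i)$, which completes the induction. Thus every strategy that always pulls a leader is Bayes optimal.

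Now number the arms in the order drawn by $p^{\rm my}$. When exactly $ak+b$ visits have been completed, with $0\le b<k$, the current arm is $b+1$ and
\begin{equation}\label{eq:state}
G_i=-a-1\quad(i\le b),\qquad G_{b+1}\ge-a,\qquad G_i=-a\quad(i>b+1).
\end{equation}
So $p^{\rm my}$ always pulls a leader. Because its order is uniformly random, its pseudoregret does not depend on $A$. A Bayes optimal strategy with constant risk is minimax. \qed

\section{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:fixed}}\label{app:exact}

\subsection{The exact formula}
By Lemma~\ref{lem:opt}, $\bar R_T^*$ is the pseudoregret of $p^{\rm my}$ averaged over $A$. In this average we may fix the order of the arms to be $1,\dots,k$. Under $\PP_\emptyset$ the revealed rewards are independent with mean $-\eps$. Minus their running sum is thus a copy of $S_t$. The $n$th visit ends at time $\tau_n$, so exactly $M_t$ visits are complete after $t$ rounds.

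Suppose $M_t=ak+b$. Then $I_{t+1}=b+1$. For a set $A$ not containing $b+1$, the ratio \eqref{eq:LR} equals $\rho^{ma+|A\cap[b]|}$ by \eqref{eq:state}. There are $\binom bh\binom{k-1-b}{m-h}$ such sets with $|A\cap[b]|=h$. Hence
\[
\binom km^{-1}\sum_A\PP_A(I_{t+1}\notin A)
=\E_\emptyset\Big[\binom km^{-1}\sum_{A\not\ni I_{t+1}}\prod_{i\in A}\rho^{-G_i}\Big]=\E\,w(M_t).
\]
Summing over $t$ and using \eqref{eq:split} gives \eqref{eq:exact}. The formula for the law of $M_t$ is the reflection principle for a biased walk. The formula for $D_T$ is the tail sum for the mean of $\max_i(X_i+T)/2$, a maximum of independent binomial variables. \qed

\subsection{The fixed gap}
We have $\sum_{t\ge0}\PP(M_t=n)=\E(\tau_{n+1}-\tau_n)=1/\eps$. So $\bar R_T^*$ increases to $2\sum_nw(n)$. For $0\le h\le m$,
\[
\sum_{b=0}^{k-1}\binom bh\binom{k-1-b}{m-h}=\binom k{m+1},
\]
as one sees by classifying the $(m+1)$-subsets of $[k]$ by their $(h+1)$st element. Therefore
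\[
2\sum_nw(n)=\frac{k-m}{m+1}\cdot\frac{2(1-\rho^{m+1})}{(1-\rho)(1-\rho^m)}
=\frac{k-m}{m+1}\Big(\frac{1+\rho}{1-\rho}+\frac{1+\rho^m}{1-\rho^m}\Big),
\]
which is \eqref{eq:limit}.

In \eqref{eq:w} the coefficients sum to $1-\theta$, and each exponent is within $m$ of $\theta n$. So $\E\,w(M_t)$ is comparable, with constants independent of $t$, to
\[
\E\,e^{-2\lambda\theta M_t}=(\cosh\lambda)^{-t}\,\E^{\rm fair}e^{\lambda(S_t-2\theta M_t)},
\]
where $\E^{\rm fair}$ refers to the unbiased walk. Since $M_t\ge(S_t)_+$, we have $S_t-2\theta M_t\le\alpha_+S_t$. The last expectation is thus at most $\cosh^t(\alpha_+\lambda)$.

For a lower bound when $\alpha\ge0$, restrict that expectation to $\{M_t=S_t\}$. The result is $\cosh^t(\alpha\lambda)$ times the probability of this event for a walk with drift $\tanh(\alpha\lambda)\ge0$. By time reversal, this is the probability of staying nonnegative for $t$ steps, which is at least $ct^{-1/2}$. When $\alpha<0$, restrict instead to $\{M_t=0,\ S_t\ge-1\}$. By the ballot theorem this gives at least $ce^{-\lambda}t^{-3/2}$. Summing these bounds over $t\ge T$ proves \eqref{eq:rate}.

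For a risky arm $j$ and a safe arm $i$, Hoeffding's lemma gives
\[
\E(X_j-X_i)_+\le\eps^{-1}\E e^{\eps(X_j-X_i)}\le\eps^{-1}e^{-2\eps^2T+\eps^2T}.
\]
It follows that, for all values of the parameters,
\begin{equation}\label{eq:delete}
0\le\E\max_{i\in[k]}X_i-\E\max_{i\in A}X_i\le ke^{-\gamma^2}/\eps.
\end{equation}
The same argument proves \eqref{eq:delete} with $Y$ in place of $X$. For $m=1$ we conclude that $D_T\to0$. For $m\ge2$, the central limit theorem gives $D_T/\sqrt{\kappa T}\to z_m$; the expectations converge because the normalized maxima over $A$ have second moments at most $m$. \qed

\section{Proof of Lemma~\ref{lem:F}}\label{app:F}

By the reflection principle, the density of $M^\mu_r$ at $x>0$ is
\begin{equation}\label{eq:density}
\frac2{\sqrt r}\,\phi\Big(\frac{x-\mu r}{\sqrt r}\Big)-2\mu e^{2\mu x}\,\Phi\Big(\frac{-x-\mu r}{\sqrt r}\Big).
\end{equation}
Take $\mu=1$ and integrate against $e^{-2\theta x}$. The first term gives $2J$, where $J=e^{-2\theta(1-\theta)r}\Phi(\alpha\sqrt r)$. After an integration by parts, the second gives $(\Phi(-\sqrt r)-J)/(1-\theta)$. Hence
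\[
\frac d{d\gamma}F(\gamma^2)=4\gamma\Big(\Phi(-\gamma)+\alpha e^{-2\theta(1-\theta)\gamma^2}\Phi(\alpha\gamma)\Big).
\]
The right side of \eqref{eq:cbar}, multiplied by $\gamma$, vanishes at $0$ and has this same derivative, because $e^{-2\theta(1-\theta)\gamma^2}\phi(\alpha\gamma)=\phi(\gamma)$. This proves \eqref{eq:cbar}.

The integrand in \eqref{eq:F} is positive and decreasing, and it equals $1$ at $r=0$. This gives monotonicity, concavity and the value of $F'(0)$. If $\xi$ is an independent exponential variable with rate $2\theta$, then $F(s)=2(1-\theta)\E[\tau^1_\xi\wedge s]$. Since $\E[\tau^1_\xi\mid\xi]=\xi$, we obtain the value of $F(\infty)$. Jensen's inequality gives $F(s)\le2(1-\theta)\E[\xi\wedge s]$, which is the upper bound in \eqref{eq:sandwich}.

By time reversal, the amount by which $M^1_r$ exceeds the position at time $r$ has the law of minus the minimum on $[0,r]$. Minus the overall minimum is exponential with mean $1/2$. So $\E M^1_r\le r+1/2$, and Jensen's inequality gives $\E e^{-2\theta M^1_r}\ge e^{-\theta-2\theta r}$. Integrating yields the lower bound. \qed

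\section{Proof of Theorem~\ref{thm:pde}}\label{app:pde}

Put $T'=T\eps/\lambda$, $\beta=2\lambda\theta$ and $L=\sqrt T\wedge\eps^{-1}$. We pass from $\bar U$ to $\bar R_T^*$ through two intermediate quantities,
\[
V_0=2\lambda(1-\theta)\int_0^{T'}\E\,e^{-\beta M^\lambda_s}\,ds=\frac{F(\lambda\eps T)}\lambda,\qquad
V=2\lambda\int_0^{T'}\E\,w(\lfloor M^\lambda_s\rfloor)\,ds.
\]
We shall prove $V_0\le V\le\bar R_T^*$ for all $\eps\in(0,1)$. All estimates involving $c$ or $C$ assume $\eps\le1/2$. In that range $\lambda<0.55$ and $1\le\lambda/\eps\le1+C\eps^2$.

Since $F$ is increasing and concave with $F(0)=0$,
\begin{equation}\label{eq:step0}
(\eps/\lambda)\,\bar U\le V_0\le\bar U.
\end{equation}
By \eqref{eq:sandwich},
\begin{equation}\label{eq:size}
c(1-\theta)\min\Big\{\eps T,\frac1{\theta\eps}\Big\}\le\bar U\le\frac{k-m}{m\eps}.
\end{equation}
In particular $\bar U\ge c(1-\theta)\eps L^2$. As $L\delta\ge1$, this implies
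\begin{equation}\label{eq:absorb}
(1-\theta)\eps^2L\le C\eps\delta\,\bar U.
\end{equation}

\subsection{Estimates on the weight}
Draw $m$ items without replacement from $k-1$ items, of which $b$ are marked. Let $H_b$ be the number of marked items drawn. For $n=ak+b$ put $K_n=ma+H_b$, so that $w(n)=(1-\theta)\E\rho^{K_n}$. For real $x\ge0$ with $\lfloor x\rfloor=ak+b$,
\[
\E K_{\lfloor x\rfloor}=ma+\frac{mb}{k-1}=\theta\big(x+\psi(x)\big),\qquad
\psi(x):=\frac b{k-1}-(x-\lfloor x\rfloor).
\]
The function $\psi$ has period $k$, and $|\psi|\le1$. For $0\le b\le k-1$ and $0\le y\le1$, direct integration gives
\[
\Psi(b+y):=\int_0^{b+y}\psi=-\frac{kb(k-1-b)}{2(k-1)^2}-\frac12\Big(y-\frac b{k-1}\Big)^2.
\]
Hence $\Psi(k)=0$, the primitive $\Psi$ has period $k$, and
\begin{equation}\label{eq:Psi}
-k\le\Psi\le0.
\end{equation}

The expectation of a convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem 4]{Hoeffding}. Together with Jensen's inequality, this gives
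\[
e^{-2\lambda\E H_b}\le\E\rho^{H_b}\le\Big(1-\frac{(1-\rho)b}{k-1}\Big)^m\le e^{-(1-\rho)\E H_b}.
\]
Now $1-\rho\ge2\lambda-2\lambda^2$ and $\E H_b\le\min\{m,\theta(x+1)\}$. Therefore
\begin{equation}\label{eq:wexp}
w(\lfloor x\rfloor)=(1-\theta)\,e^{-\beta x-\beta\psi(x)+\zeta(x)},\qquad
0\le\zeta(x)\le\min\{2m\lambda^2,\ \lambda\beta(x+1)\}.
\end{equation}

We also need the increments $\nu(n)=w(n-1)-w(n)$ for $n\ge1$. If $k$ divides $n$, then $K_n$ and $K_{n-1}$ are the same constant and $\nu(n)=0$. Otherwise $K_n$ is obtained from $K_{n-1}$ by marking one more item. The event $\mathcal E$ that this item is drawn has probability $m/(k-1)\le2\theta$, and
\[
\nu(n)=(1-\theta)(1-\rho)\,\E[\rho^{K_{n-1}};\mathcal E]\ge0.
\]
A sample conditioned on $\mathcal E$ can be generated from an unconditioned one: if the item is missing, substitute it for a uniformly chosen member. This lowers $K_{n-1}$ by at most one, so $\E[\rho^{K_{n-1}}\mid\mathcal E]\le\rho^{-1}\E\rho^{K_{n-1}}$. Using \eqref{eq:wexp} and $\lambda<0.55$, we get
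\[
\nu(n)\le C\beta\,w(n-1)\le C(1-\theta)\beta e^{-\beta n/3}.
\]
Since $\beta\le C\eps$, it follows that
\begin{equation}\label{eq:nu}
n\,\nu(n)\le C(1-\theta)\min\{1,\eps n\}.
\end{equation}

\subsection{Comparison of $V$ with $V_0$}
The measure $\int_0^{T'}\PP(M^\lambda_s\in dx)\,ds$ has distribution function $\E[\tau^\lambda_x\wedge T']$. By the strong Markov property, the increment of this function over $[x,x+h]$ is $\E[\tau'\wedge(T'-\tau^\lambda_x)_+]$, where $\tau'$ is an independent copy of $\tau^\lambda_h$. The increment is nonincreasing in $x$ and at most $h/\lambda$. So the measure has a nonincreasing density $\ell\le1/\lambda$. By \eqref{eq:density} we also have $\ell\le2\sqrt T$, and hence $\ell\le2L$.

Let $f(x)=2\lambda(1-\theta)e^{-\beta x}\ell(x)$. This function is nonincreasing and tends to zero. By \eqref{eq:wexp},
\[
V_0=\int_0^\infty f,\qquad
V-V_0=-\beta\int_0^\infty\psi f+\int_0^\infty\big(e^{-\beta\psi+\zeta}-1+\beta\psi\big)f=:J_1+J_2.
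\]
Integration by parts gives $J_1=\beta\int(-\Psi)\,d(-f)$, which is nonnegative by \eqref{eq:Psi}. Also $J_2\ge0$, because $\zeta\ge0$. Hence $V\ge V_0$ for every $\eps\in(0,1)$.

By \eqref{eq:Psi} and \eqref{eq:absorb},
\[
J_1\le\beta k\,f(0+)\le Cm(1-\theta)\eps^2L\le Cm\eps\delta\,\bar U.
\]
Since $|\psi|\le1$, we also have $J_1\le\beta V_0\le C\eps\bar U$.

Next put $\eta=\min\{\eps,m\eps^2\}$. The bounds in \eqref{eq:wexp} give $\zeta\le C\eta(1+\beta x)$ and $e^\zeta\le Ce^{0.55\beta x}$. So
\[
e^{-\beta\psi+\zeta}-1+\beta\psi\le C(\beta^2+\zeta e^\zeta)\le C\eta\,e^{2\beta x/3}.
\]
Because $\ell$ is nonincreasing,
\[
\int_0^\infty e^{-\beta x/3}\ell(x)\,dx=3\int_0^\infty e^{-\beta x}\ell(3x)\,dx\le3\int_0^\infty e^{-\beta x}\ell(x)\,dx.
\]
Thus $J_2\le C\eta V_0$. Altogether,
\begin{equation}\label{eq:step1}
0\le V-V_0\le C\eps\min\{1,m\delta\}\,\bar U.
\end{equation}

\subsection{Comparison of $\bar R_T^*$ with $V$}
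Let $B$ be the Brownian motion with drift $\lambda$. Put $\sigma_0=0$, and let $\sigma_{t+1}$ be the first time after $\sigma_t$ at which $B$ is at distance $1$ from $B_{\sigma_t}$. Without drift, $\sigma_1$ and $B_{\sigma_1}$ are independent by symmetry. The Girsanov density $e^{\lambda B_{\sigma_1}}e^{-\lambda^2\sigma_1/2}$ is a product, so they remain independent with drift, and
\[
\PP(B_{\sigma_1}=1)=\frac{e^\lambda}{2\cosh\lambda}=\frac{1+\eps}2.
\]
Wald's identity gives $\E\sigma_1=\eps/\lambda$. The law of $\sigma_1$ has density at most $\cosh\lambda$ with respect to its driftless law, so $\E\sigma_1^6\le C$.

We may therefore take $S_t=B_{\sigma_t}$, and then $\tau^\lambda_n=\sigma_{\tau_n}$ for integers $n\ge0$. The rescaled clock $\tilde\sigma_t=(\lambda/\eps)\sigma_t$ is independent of the walk $S$. It has i.i.d.\ increments of mean one, and $\E|\tilde\sigma_t-t|^6\le Ct^3$.

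The weight $w$ is nonincreasing, starts at $1-\theta$ and tends to $0$. So there is an integer variable $N\ge0$, independent of $B$, with $\PP(N>n)=w(n)$. Then $\E\,w(M_t)=\PP(\tau_N>t)$ and $\E\,w(\lfloor M^\lambda_s\rfloor)=\PP(\tau^\lambda_N>s)$. Consequently
\[
\bar R_T^*=2\eps\,\E[\tau_N\wedge T],\qquad V=2\lambda\,\E[\tau^\lambda_N\wedge T']=2\eps\,\E[\tilde\sigma_{\tau_N}\wedge T].
\]
By independence,
\begin{equation}\label{eq:clock}
\bar R_T^*-V=2\eps\sum_{t\ge1}\PP(\tau_N=t)\,d(t),\qquad d(t):=t\wedge T-\E[\tilde\sigma_t\wedge T].
\end{equation}
Jensen's inequality gives $d(t)\ge0$. Hence $\bar R_T^*\ge V\ge V_0$ for every $\eps\in(0,1)$, which is (a).

We have $d(t)=\E(\tilde\sigma_t-T)_+$ for $t\le T$, and $d(t)=\E(T-\tilde\sigma_t)_+$ for $t\ge T$. In both cases
\[
d(t)\le\E\big(|\tilde\sigma_t-t|-|t-T|\big)_+\le C\min\big\{\sqrt t,\ t^3|t-T|^{-5}\big\}.
\]
So $d(t)\le Ct^3T^{-5}$ for $t<T/2$, and $d(t)\le Ct^{-2}$ for $t>2T$. Splitting at $|t-T|=\sqrt T$ shows that the sum of $d(t)$ over $T/2\le t\le2T$ is at most $CT$. Therefore
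\begin{equation}\label{eq:dsum}
\sum_{t\ge1}\frac{d(t)}t\le C,\qquad\sum_{t\ge1}\frac{d(t)}{\sqrt t}\le C\sqrt T.
\end{equation}

The hitting time theorem (see \cite{HK}) states that $\PP(\tau_n=t)=\frac nt\PP(S_t=n)$ for $n,t\ge1$. Combining it with \eqref{eq:nu} and $\E(S_t)_+\le\eps t+\sqrt t$ gives
\[
t\,\PP(\tau_N=t)=\sum_{n\ge1}n\,\nu(n)\,\PP(S_t=n)\le C(1-\theta)\min\{1,\eps\sqrt t\}.
\]
We insert this in \eqref{eq:clock}, and use \eqref{eq:dsum} and \eqref{eq:absorb}:
\begin{equation}\label{eq:step2}
0\le\bar R_T^*-V\le C(1-\theta)\eps\min\{1,\eps\sqrt T\}=C(1-\theta)\eps^2L\le C\eps\delta\,\bar U.
\end{equation}
Since $\delta\le2\min\{1,m\delta\}$, the estimates \eqref{eq:step0}, \eqref{eq:step1} and \eqref{eq:step2} prove (b). Together with \eqref{eq:size}, part (b) gives $|\bar R_T^*-\bar U|\le C(k-m)\delta$.

\subsection{The additive error for the regret}
To prove (c), it remains to show that $|D_T-\tilde D_T|\le Ck\delta$. For $T<64$ both terms are at most $Ck$, so assume $T\ge64$.

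Consider one arm, with mean $\mu=\pm\eps$, and drop its index. For $j\in T+2\mathbb Z$ put $v=j/T$ and $x=(j-\mu T)/\sqrt{\kappa T}$. If $|x|\le T^{1/6}$, then $|v|\le3/4$, and Stirling's formula gives
\[
\PP(X=j)=\frac{2\,e^{-T\mathcal I(v)}}{\sqrt{2\pi T(1-v^2)}}\big(1+O(T^{-1})\big),
\]
where $\mathcal I(\mu)=\mathcal I'(\mu)=0$ and $\mathcal I''(v)=1/(1-v^2)$. We have $\mathcal I'''(\mu)=O(\eps)$. Expanding around $v=\mu$ therefore yields, with universal constants,
\[
\PP(X=j)=\frac{2\phi(x)}{\sqrt{\kappa T}}\Big(1+O\Big(\frac{\eps(|x|+|x|^3)}{\sqrt T}+\frac{1+x^4}T\Big)\Big).
\]
Let $\langle y\rangle$ be the point of $T+2\mathbb Z$ nearest to $y$. In the same range of $x$, the midpoint rule gives
\[
\PP(\langle Y\rangle=j)=\frac{2\phi(x)}{\sqrt{\kappa T}}\Big(1+O\Big(\frac{1+x^2}T\Big)\Big).
\]
It follows that
\[
\sum_j|j-\mu T|\,\big|\PP(X=j)-\PP(\langle Y\rangle=j)\big|\le C\delta,
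\]
since the sub-Gaussian tails of $X$ and $Y$ bound the contribution of $|x|>T^{1/6}$ by $C/T$. Under a maximal coupling of $X$ and $\langle Y\rangle$, the triangle inequality bounds $\E|X-\langle Y\rangle|$ by this sum. Coupling the arms independently, we get
\[
\big|\E\max_iX_i-\E\max_i\langle Y_i\rangle\big|\le Ck\delta.
\]

Rounding is monotone, so $\max_i\langle Y_i\rangle=\langle Y^*\rangle$, where $Y^*=\max_iY_i$. The density of $Y^*$ is a sum of $k$ terms. Each is a normal density of variance $\kappa T$ times an increasing function with values in $[0,1]$. So this density has total variation at most $Ck/\sqrt T$. The function $\langle y\rangle-y$ is periodic with mean zero and has a bounded primitive. An integration by parts gives $|\E\langle Y^*\rangle-\E Y^*|\le Ck/\sqrt T$. This proves (c).

\subsection{The regret when the number of arms grows}
In view of (b), part (d) requires only that $D_T-\tilde D_T=o(U)$. We use $z_n\ge c\sqrt{\log n}$ and the elementary bound
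\begin{equation}\label{eq:Dlower}
\tilde D_T\ge\max\big\{\sqrt{\kappa T}\,z_m,\ \sqrt{\kappa T}\,z_k-2\eps T\big\}\ge0.
\end{equation}
By passing to subsequences, we may assume that $k$ is constant or tends to infinity. If $k$ is constant, then \eqref{eq:size} and \eqref{eq:Dlower} show that $U$ is at least a positive multiple of $L$. Since $L\to\infty$, part (c) suffices. Assume now that $k\to\infty$.

Tusn\'ady's inequality \cite{BM} couples a sum $X^0$ of $T$ fair signs with a standard normal variable $Z$ so that $|X^0-\sqrt TZ|\le2+Z^2/4$. Use this coupling independently for each arm, and set $Y=\pm\eps T+\sqrt{\kappa T}Z$. To generate $X$, overwrite each fair sign independently with probability $\eps$, by $+1$ for a safe arm and by $-1$ for a risky arm. Then $X-X^0\mp\eps T$ is a sum of $T$ independent centered terms, each bounded by $2$ and of variance at most $2\eps$. By Bernstein's inequality and Gaussian tail bounds, for any set of $n\ge2$ arms,
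\begin{equation}\label{eq:tus}
\E\max_i|X_i-Y_i|\le C\big(\log n+\sqrt{\eps T\log n}\big)=o\big(\sqrt{T\log n}\big),
\end{equation}
where the maximum is over that set. There are three cases.

If $m\ge\sqrt k$, then \eqref{eq:Dlower} gives $U\ge c\sqrt{T\log k}$, and we apply \eqref{eq:tus} to all the arms.

If $m<\sqrt k$ and $\gamma^2\le\sqrt k$, then $\theta\gamma^2\le1$, and \eqref{eq:size} gives $\bar U\ge c\eps T$. With \eqref{eq:Dlower} this again gives $U\ge c\sqrt{T\log k}$, and we conclude in the same way.

If $m<\sqrt k$ and $\gamma^2>\sqrt k$, then \eqref{eq:size} gives $\bar U\ge c/\eps$. By \eqref{eq:delete}, deleting the risky arms changes $D_T$ and $\tilde D_T$ by at most $ke^{-\sqrt k}/\eps=o(U)$. After the deletion, their difference is zero if $m=1$. If $m\ge2$, it is $o(\sqrt{T\log m})=o(U)$ by \eqref{eq:tus} and \eqref{eq:Dlower}. \qed

\section{Proof of Corollary~\ref{cor:worst}}\label{app:worst}

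The product $\lambda\eps=\lambda\tanh\lambda$ increases from $0$ to $\infty$, so we can choose $\eps$ with $\lambda\eps T=x^2$. Theorem~\ref{thm:pde}(a) then gives
\[
\bar R_T^*\ge\frac{x\,\bar c_\theta(x)}\lambda=\bar c_\theta(x)\sqrt{T\eps/\lambda}.
\]
Multiplying the inequality $\coth\lambda\le1/\lambda+\lambda/3$ by $\eps T$ gives $T\eps/\lambda\ge T-x^2/3$. This proves \eqref{eq:lb}.

Since $\sqrt{(T-x^2/3)_+}\ge\sqrt T-x$ and $x\,\bar c_\theta(x)=F(x^2)\le(k-m)/m$, we obtain
\[
\sup_\eps\bar R_T^*\ge\sqrt T\sup_x\bar c_\theta(x)-\frac{k-m}m.
\]
Conversely, for $\eps\le1/2$, Theorem~\ref{thm:pde}(b) and \eqref{eq:size} give $\bar R_T^*\le\sqrt T\,\bar c_\theta(\gamma)+C(k-m)/m$. For $\eps>1/2$, \eqref{eq:limit} and $\coth(m\lambda)\le1/\eps$ give $\bar R_T^*\le4(k-m)/m$. \qed

\end{document}
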